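# Asynchronous Agents with Memory: Short Proofs and Two Corrections for Model Reductions and the Knowledge-Based Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

Gurov et al. state two preservation theorems for asynchronous agents with memory. We give short, self-contained proofs of both, after correcting their statements where they fail.

First, partial-order reduction with the usual ample-set conditions preserves ATL\* formulas without "next" and without nested strategic modalities, for perfect recall strategies and reactive outcomes. For standard outcomes this claim is false: we give a five-state counterexample, and prove the claim under one more condition. Secondly, the knowledge-based subset construction is sound for formulas with a single, outermost strategic modality, provided that no coalition member has a self-loop on a shared event. That proviso cannot be dropped. With it, our proof also covers reactive outcomes, which had been left as a conjecture.

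## 1 Introduction

The components of a multi-agent system often run at their own pace, see only their own state, and act on what they remember. Each of these features makes verification harder.

**Strategic ability.** In alternating-time temporal logic ATL\* [1], the formula $\langle\langle B\rangle\rangle\gamma$ says that coalition $B$ can enforce the temporal property $\gamma$. Asynchronous agents may also block one another, so the formula has two readings [8]. The *standard* outcome of a strategy allows the opponents to stall the system by miscoordinating. The *reactive* outcome allows a stall only if the coalition's choices leave no alternative.

**Verification with memory.** Model checking is undecidable for imperfect information and perfect recall [4]. Gurov et al. [6] propose two tools for this setting: a subset construction that stores memory in local states, and a partial-order reduction that prunes interleavings. Their main results assert that the former is sound and the latter preserves truth.

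**Contribution.** We work with words of *moves*, that is, events together with the local transitions they cause. Whether a strategy permits a move depends only on the past of the agents taking part in it. Each theorem then follows from one invariant.

- We prove the reduction theorem of [6] in full for reactive outcomes (Theorems 2 and 3). It concerns next-free formulas without nested strategic modalities. We assume no correctness theorem for partial-order reduction, and local transitions may be nondeterministic.
- For standard outcomes that theorem **is false as stated** (Example 2). The same proof establishes it under one additional condition, C4.
- The soundness theorem for the subset construction **is also false as stated** (Example 1). We prove it for coalitions without self-loops on shared events, for both outcomes (Theorem 1).

**Related work.** The framework and the reductions for memoryless agents come from [7, 8]. The subset construction goes back to Reif [13], and its multi-player form to Gurov, Goranko and Lundberg [5]. We use its familiar invariant, that the actual state belongs to every knowledge state. Applied directly to a play, it replaces the intersection and simulation lemmas of [6].

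Ample sets are due to Peled [12], and the related stubborn sets to Valmari [15]. We take the reordering idea from the classical correctness proofs [2, 3]: bring an ample step forward, or insert one, and get progress from the cycle condition. Describing a run by its projections on agents comes from trace theory [10]. The closest detailed treatment of nondeterministic systems known to us is [11]. It addresses more general systems, without strategies, and uses commutation lemmas and König's lemma. With moves we need neither.

The proof in [6] removes the silent loops and appeals to the argument of [3]. It then restores the loops by a case analysis, and recovers the strategy through two further lemmas, one of which uses determinism. Our simplification is to reorder *within the outcome of the strategy*, silent loops included, so that nothing has to be restored. The only external fact we use is that next-free LTL is invariant under stuttering.

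## 2 Models of Asynchronous Systems

We recall the models of [6], phrased in terms of moves.

### 2.1 Agents

**Definition 1 (AMAS [7, 8]).** An *asynchronous multi-agent system* $S$ has agents $1,\dots,n$. Agent $i$ has:

- a finite set $L_i$ of local states, with initial state $\iota_i$, and a finite set $Evt_i$ of events;
- for each $l\in L_i$, a nonempty *repertoire* $R_i(l)$ of nonempty subsets of $Evt_i$, called *choices*;
- transitions $T_i\subseteq L_i\times Evt_i\times L_i$, where $(l,\alpha,l')\in T_i$ requires $\alpha\in\bigcup R_i(l)$;
- a valuation $V_i:L_i\to 2^{PV_i}$, where the sets of propositions $PV_i$ are pairwise disjoint.

Let $Agent(\alpha)=\{i\mid\alpha\in Evt_i\}$. An event is *private* if it has one agent, and *shared* otherwise. A *self-loop* is a local transition $(l,\alpha,l)$.

### 2.2 Moves and Global Models

A global state $g$ is a tuple of local states $g^i$, with valuation $V(g)=\bigcup_i V_i(g^i)$.

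A *move* consists of an event $\alpha$ and one transition $(l_i,\alpha,l_i')\in T_i$ for each $i\in Agent(\alpha)$. These agents are its *participants*. The move is *available* at $g$ if $g^i=l_i$ for all participants. It then changes each of these components to $l_i'$ and leaves the others alone.

A *profile* at $g$ is a tuple of choices $E_i\in R_i(g^i)$. It *admits* $\alpha$ if $\alpha\in E_i$ for all $i\in Agent(\alpha)$.

**Definition 2 (Model [6]).** The model $M$ of $S$ consists of the global states reachable from $\iota=(\iota_1,\dots,\iota_n)$ by the following transitions.

- $g\xrightarrow{\vec E/\alpha}g'$, if a move with event $\alpha$ leads from $g$ to $g'$ and the profile $\vec E$ at $g$ admits $\alpha$.
- $g\xrightarrow{\vec E/\epsilon}g$, if the profile $\vec E$ at $g$ admits no event.

The silent symbol $\epsilon$ has no participants and does not count as a move. We write a path from a given state as a word whose letters are moves or $\epsilon$. Paths are infinite unless called finite. For a finite path $u$, the *history* $u|_i$ is the subword of moves in which $i$ participates.

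## 3 Strategies and Their Outcomes

### 3.1 Strategies

**Definition 3 (Strategies [6, 14, 16]).** An *iR-strategy* for $i$ maps each nonempty sequence of local states to a choice in the repertoire of its last entry. Deleting immediate repetitions from the sequence must not affect the choice. Two special cases are distinguished.

- An *ir-strategy* depends only on the last entry.
- An *iF-strategy* is computed by a finite transducer. Each memory state $q$ determines a local state $loc(q)$ and an output in $R_i(loc(q))$. On reading $l$, the transducer passes to a memory state $\delta(q,l)$ whose local state is $l$, and $\delta(q,loc(q))=q$.

A strategy $\sigma$ for a coalition $B$ consists of one strategy for each member.

Since repetitions are ignored, the choice of $i$ after a finite path $u$ from $\iota$ depends only on $u|_i$. We write it as $\sigma_i(u|_i)$.

### 3.2 Outcome Paths

Fix a strategy $\sigma$ for $B$ and an outcome type $x\in\{\mathrm{Std},\mathrm{React}\}$.

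**Definition 4 (Outcomes [6, 8]).** Let $u$ be a finite path from $\iota$. A letter is *legal after $u$* if it extends $u$ by a transition whose profile has $E_i=\sigma_i(u|_i)$ for all $i\in B$. When $x=\mathrm{React}$, the letter $\epsilon$ is legal only if, in addition, no move is legal.

A *play* is an infinite word in which every letter is legal after the preceding prefix. The plays form the $x$-outcome of $\sigma$.

**Lemma 1 (Locality).**

(a) A move with event $\alpha$ is legal after $u$ iff it is available there and $\alpha\in\sigma_i(u|_i)$ for each participant $i\in B$. Thus its legality depends only on the histories of its participants.

(b) The legality of $\epsilon$ after $u$ depends only on the histories of all the agents.

*Proof.* The condition in (a) is clearly necessary. It is sufficient because each participant outside $B$ has some choice containing $\alpha$, and the choices of non-participants do not matter. The history $u|_i$ determines the local state of $i$ and, for $i\in B$, its choice. This gives the rest of (a), and (b). ∎

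### 3.3 Syntax and Semantics

Let $Y\in\{\mathrm{ir},\mathrm{iF},\mathrm{iR}\}$ and let $\gamma$ be an LTL formula. We write $M\models^x_Y\langle\langle B\rangle\rangle\gamma$ if $B$ has a $Y$-strategy all of whose plays satisfy $\gamma$. The logic sATL\* consists of the Boolean combinations of propositions and of formulas $\langle\langle B\rangle\rangle\gamma$ with $\gamma$ next-free. Formulas are evaluated at $\iota$.

We use the following standard fact [2, 9]. If two infinite sequences of valuations arise from a common sequence by replacing each entry with a nonempty finite block of copies, then they satisfy the same next-free LTL formulas. Such sequences are called *stuttering equivalent*.

## 4 The Knowledge-Based Construction

We first state the construction, merging the projection and expansion steps of [6]. Then we lift plays of $S$ to the expanded system.

### 4.1 Expansion

For a set $X$ of states of $M$, let $cl_i(X)$ be the set of states reachable from $X$ by zero or more moves in which $i$ does not participate. Let $s$ be a nonempty set of states with a common $i$-component $loc(s)$. For $E\in R_i(loc(s))$ and $l\in L_i$, put

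$$next_i(s,E,l)=cl_i\bigl(\{h\mid h^i=l,\text{ and a move with event in }E\text{ leads from a state of }s\text{ to }h\}\bigr).$$

**Definition 5 (Expansion [6]).** In the AMAS $S^K$, the local states of $i$ are its *knowledge states*. These are the initial state $cl_i(\{\iota\})$ and all nonempty sets obtained from it by iterating $next_i$. Events are unchanged, and $s$ has the repertoire and valuation of $loc(s)$.

There is a local transition $(s,\alpha,s')$ iff $s'=next_i(s,E,l)$ for some $l$ and some choice $E\ni\alpha$, and a move with event $\alpha$ leads from a state of $s$ to a state of $s'$. The model of $S^K$ is denoted by $M^K$.

Note that $loc$ maps local transitions of $S^K$ to local transitions of $S$.

### 4.2 Preservation of Abilities

**Theorem 1.** Let $x\in\{\mathrm{Std},\mathrm{React}\}$, and suppose that no member of $B$ has a self-loop on a shared event. For every ir-strategy $\tau$ of $B$ in $S^K$, there is an iF-strategy $\sigma$ of $B$ in $S$ such that every play of $\sigma$ is the image under $loc$ of a play of $\tau$.

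Consequently, for every LTL formula $\gamma$, if $M^K\models^x_{\mathrm{ir}}\langle\langle B\rangle\rangle\gamma$, then $M\models^x_{\mathrm{iF}}\langle\langle B\rangle\rangle\gamma$ and $M\models^x_{\mathrm{iR}}\langle\langle B\rangle\rangle\gamma$.

*Proof.* The transducer of $i\in B$ uses knowledge states as memory, starts in $cl_i(\{\iota\})$, and outputs $\tau_i(s)$. On reading $l\neq loc(s)$, it passes to $next_i(s,\tau_i(s),l)$. If that set is empty, it passes to a spare memory state for $l$ and behaves arbitrarily from then on.

Take a play of $\sigma$, with profiles that witness its legality. Along the play, keep a set $s_i$ for every agent, initially $cl_i(\{\iota\})$. Whenever $i$, having chosen $E_i$, participates in a move that takes it to $l$, replace $s_i$ by $next_i(s_i,E_i,l)$.

*The current global state always belongs to $s_i$.* If $i$ participates in a step, this follows from the definition of $next_i$. If not, it follows from $cl_i(s_i)=s_i$. Hence every replacement is a local transition of $S^K$. Repertoires are inherited, so the tuples $(s_1,\dots,s_n)$ form a path of $M^K$ with the same profiles and events. Its image under $loc$ is the given play.

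For $i\in B$, induction shows that $s_i$ is the memory of the transducer, so that $E_i=\tau_i(s_i)$. Indeed, the two update rules can differ only when $i$ takes a self-loop. But all self-loops of $i$ are private, so those at $loc(s_i)$ are available throughout $s_i$ and change no global state. In that case $next_i(s_i,E_i,loc(s_i))=cl_i(s_i)=s_i$, and the rules agree.

The lifted path is therefore a standard play of $\tau$. A move that is legal at some point of it is mapped by $loc$ to a move that is legal at the same point of the given play. So the lift of a reactive play is reactive. Finally, $loc$ preserves valuations, and every iF-strategy is an iR-strategy. ∎

In [6], the result is stated for standard outcomes with no hypothesis on self-loops. The next example refutes that statement.

**Example 1 (Shared self-loops).** Agent 1 has a single local state, with self-loops on $a$ and $b$, and repertoire $\{\{a\},\{b\}\}$. Agent 2 has transitions $0\xrightarrow{a}1\xrightarrow{b}2\xrightarrow{b}2$, and its only choice at each state is the singleton of the outgoing event. Proposition $p$ holds only at state 2.

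All knowledge states are singletons. In $S^K$, agent 1 enforces $\mathrm F\,p$ ("eventually $p$") by choosing $\{a\}$ at its initial knowledge state and $\{b\}$ elsewhere. In $S$, its iR-strategies are constant, because repetitions are ignored. They produce the plays $a\epsilon^\omega$ and $\epsilon^\omega$, and neither reaches $p$. This holds for both outcome types.

## 5 Model Reductions for Strategies with Memory

Fix a set $A$ of agents and a set $P$ of propositions. The formulas to be preserved will mention only subsets of $A$ and members of $P$.

### 5.1 Ample Sets

An event is *invisible* if none of its agents is in $A$ and none of its transitions in $M$ changes $V(g)\cap P$. Otherwise it is *visible*. In particular, $\epsilon$ is invisible. A move is visible if its event is. Two events are *dependent* if they have a common agent or are both visible.

**Definition 6 (Reduced model [6]).** For each state $g$, select a set $amp(g)$ of events of moves available at $g$. Call these events and their moves *ample* at $g$, and call $g$ *full* if every available move is ample. The reduced model $M'$ is the part of $M$ reachable from $\iota$ by ample transitions and $\epsilon$-loops.

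The following conditions are imposed on the states $g$ of $M'$. On a path with no ample event, "before the first ample event" means "anywhere".

- **C0.** If $g$ is not full, then $amp(g)\neq\emptyset$.
- **C1.** On a path of $M$ from $g$, no event dependent on a member of $amp(g)$ occurs before the first event ample at $g$.
- **C2.** If $g$ is not full, then all events in $amp(g)$ are invisible.
- **C3.** Every cycle of $M'$ without $\epsilon$ contains a full state.

Conditions C1–C3 are those of [6], with C1 in its usual reading [3]. The customary condition C0 is tacit there; without it, one could leave every ample set empty. For standard outcomes only, we add:

- **C4.** If $g$ is not full, then on a path of $M$ from $g$, no $\epsilon$ occurs before the first event ample at $g$.

### 5.2 Matching Plays in the Reduced Model

**Theorem 2.** Assume C0–C3, and also C4 if $x=\mathrm{Std}$. Let $\sigma$ be an iR-strategy for $B\subseteq A$. For every play $w_0$ of $\sigma$ in $M$, there is a play of $\sigma$ in $M$ that is a path of $M'$ and has the same sequence of visible moves as $w_0$.

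*Proof.* We keep a finite word $u$ and an infinite word $w$, the *queue*, with the invariant

$$u\text{ is a finite path of }M',\quad\text{and}\quad uw\text{ is a play of }\sigma\text{ in }M.$$

Initially $u$ is empty and $w=w_0$. In each round, let $g$ be the state reached by $u$, and extend $u$ by one letter:

1. If $g$ is full, transfer the first letter of $w$ to $u$.
2. If $g$ is not full and $w$ contains a move ample at $g$, transfer the first such move to $u$.
3. Otherwise, append any ample move available at $g$, and leave $w$ unchanged. Such a move exists by C0.

*The invariant is preserved.* This is clear for rule 1. For rules 2 and 3, let $t$ be the appended move and $v$ the part of $w$ that it overtakes, so $v=w$ under rule 3.

By C1, no participant of $t$ takes part in $v$. By C2, none belongs to $B$. So $t$ is available at $g$ and at every point along $v$, and is legal at all these points by Lemma 1(a). It follows that $v$ contains no $\epsilon$: by reactivity if $x=\mathrm{React}$, and by C4 if $x=\mathrm{Std}$.

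Thus $t$ overtakes only moves with which it shares no participant. Before each of these moves, the histories of its participants are as they were. Under rule 2, before each letter beyond the old position of $t$, the histories of all agents are as they were. By Lemma 1, every letter remains legal.

*The limit is as required.* The words $u$ converge to a path of $M'$. It is a play, because each of its prefixes is a prefix of a play.

Rules 2 and 3 follow moves of $M'$ out of states that are not full. Since $M'$ is finite, C3 implies that rule 1 is used infinitely often. That rule removes the head of the queue, and no rule adds to the queue, so every letter of $w_0$ is eventually transferred. By C2, visible moves enter $u$ only through rule 1, and hence in their original order. ∎

### 5.3 Preservation of Abilities

**Theorem 3.** Assume C0–C3, and also C4 if $x=\mathrm{Std}$. Let $Y\in\{\mathrm{ir},\mathrm{iF},\mathrm{iR}\}$, and let $\varphi$ be an sATL\* formula over $P$ whose coalitions are subsets of $A$. Then

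$$M\models^x_Y\varphi\quad\text{iff}\quad M'\models^x_Y\varphi .$$

*Proof.* It suffices to treat $\varphi=\langle\langle B\rangle\rangle\gamma$. The two models have the same strategies. Fix one of them, $\sigma$.

The plays of $\sigma$ in $M'$ are exactly its plays in $M$ that are paths of $M'$. For standard outcomes this is immediate. For reactive outcomes, the models also agree on whether some move is legal. At a full state they have the same transitions, and at any other state an ample move is legal in both, by C0, C2 and Lemma 1(a).

The value of $V(g)\cap P$ after a move is determined by its previous value and the move: the propositions of the participants are read off their new local states, and the rest are unchanged. Invisible letters change nothing. So paths from $\iota$ with the same visible moves are stuttering equivalent over $P$, and agree on $\gamma$.

By Theorem 2, $\sigma$ therefore has a play violating $\gamma$ in $M$ iff it has one in $M'$. ∎

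### 5.4 Standard Outcomes Without C4

The reduction theorem is asserted in [6] for standard outcomes without C4. It fails there, even for a coalition that has only one strategy.

**Example 2 (A lost deadlock).** Each agent $i\in\{1,2\}$ has transitions

$$0\xrightarrow{a_i}1\xrightarrow{b}2\xrightarrow{c}2,$$

and agent 1 also has $0\xrightarrow{c}2$. The events $a_1,a_2$ are private and $b,c$ are shared. At each local state, the choices are the singletons of the outgoing events. Proposition $p$ holds when agent 1 is at state 2. The moves of $M$ are

$$00\xrightarrow{a_1}10\xrightarrow{a_2}11,\qquad 00\xrightarrow{a_2}01\xrightarrow{a_1}11,\qquad 11\xrightarrow{b}22\xrightarrow{c}22 .$$

The only $\epsilon$-loop is at $01$, under the profile $(\{c\},\{b\})$.

Take $A=\{2\}$ and $P=\{p\}$. Set $amp(00)=\{a_1\}$ and make every other state full. The event $a_1$ is invisible. The other events dependent on it are $b$ and $c$, and neither can precede it. The only cycle of $M'$ is at the full state $22$. Hence C0–C3 hold.

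The only path of $M'$ is $a_1a_2bc^\omega$, so $M'\models^{\mathrm{Std}}_{\mathrm{iR}}\langle\langle 2\rangle\rangle\mathrm F\,p$. In $M$, however, $a_2\epsilon^\omega$ is a standard play of the only strategy of agent 2. So the formula is false in $M$.

The proof in [6] matches a stalling path with a finite path of $M'$, and then appends $\epsilon^\omega$ to the latter. Here that finite path is $a_1a_2$, and it ends in a state with no $\epsilon$-loop.

Under C0–C3 alone, only plays ending in $\epsilon^\omega$ can go unmatched. If a standard play has infinitely many moves, deleting its $\epsilon$'s gives a reactive play by Lemma 1(a), and Theorem 2 applies to it.

Condition C4 also has a simple sufficient test. It holds at $g$ if some agent has only private events in its repertoire at $g$, and one of them is ample. By C1, that agent stays in place until an ample event occurs. Meanwhile every profile admits one of its private events, so $\epsilon$ cannot occur.

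## 6 Conclusions

Recording local transitions in the letters of a path reduces each preservation theorem of [6] to a single invariant. For reactive outcomes, the reduction theorem holds as intended there. Its standard-outcome version and the soundness of the subset construction are false in their original generality. We have proved the former under C4, and the latter, for both outcomes, when the coalition has no self-loops on shared events. We do not claim that these are the weakest possible hypotheses.
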